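# A Half-Deadline Threshold for Balanced Layer-Wise Sparsification in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse one-bit analog aggregation (SOBAA) lets all devices skip the same layers, stores the skipped gradients by error feedback, and sends every layer at least once in $M$ rounds. We study when this lowers the total communication cost by more than a constant factor. We consider $I$ equal layers, a constant learning rate, and masks that do not depend on the gradients. The losses are convex, with quadratic growth $\mu$, smoothness $L$, and layer-wise smoothness $L_0$. Suppose that the mean gap between transmissions of a layer lies between $L/L_0$ and $(1/2-\varepsilon)M$. Then a randomized schedule with a rotated, debiased one-bit quantizer converges linearly to an explicit noise floor at a cost of order $L_0/\mu$. General error-feedback guarantees scale with $L/\mu$, which can be $I$ times larger. Suppose instead that the mean gap is at least $(1/2+\varepsilon)M$. Then, with this quantizer or the original one, every balanced schedule (one with a steady age distribution) either pays order $L/\mu$ or amplifies the error exponentially on a quadratic loss. When the mean gap is any fixed fraction of $M$, the same dichotomy holds for all oldest-first schedules, including that of SOBAA with ties broken by age. With $L_0$ in place of $L$, it holds for all schedules.**

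***Index Terms*—Analog aggregation, error feedback, federated learning over-the-air, layer-wise sparsification, lower bounds**

## I. Introduction

Federated learning (FL) trains a model on data that remain on the devices, and its main expense is the repeated upload of gradients to a parameter server (PS). Over-the-air computation makes this expense independent of the number of devices, since the channel adds their signals. Each transmitted parameter still occupies a channel use, even after one-bit quantization.

Oh *et al.* [1] proposed SOBAA to reduce the number of transmitted parameters. In each round, the PS selects some layers, and all devices send scaled signs of those layers. Error feedback stores what was not sent. Stored gradients raise the signal amplitude, so the power budget imposes a maximum non-transmit period $M$, which we call the *deadline*.

Skipping layers makes a round cheaper, but it may also force a smaller learning rate. It saves communication only if the first effect outweighs the second. We show that the outcome depends on how close the schedule runs to the deadline.

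### A. Related Work

First, one-bit over-the-air aggregation was studied in [2] and combined with error feedback in [3]. Error feedback for scaled signs was analyzed in [4] and, block by block, in [5]. For a compressor with contraction factor $p$, the authors of [6] obtained a round complexity of order $L/(p\mu)$, up to logarithms. For a sparsifier that sends a fraction $p$ of the model, the total cost therefore matches that of gradient descent. Tight analyses over generic contractive compressors appear in [7], [8]. The authors of [9] showed that the EF21 variant can beat gradient descent when each feature belongs to few devices. We assume no such sparsity.

Second, for methods without memory, random block selection is governed by block-wise smoothness [10], and cyclic selection can be much slower [11]. These results do not cover error feedback, where each update is a sum of stale gradients. Geometric staleness acts as momentum in expectation [12], and delayed updates on quadratics were analyzed in [13], [14].

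Third, our proofs adapt several existing ideas:

- The virtual iterate is from [4], [6], and the rotated quantizers are from [15].
- Our energy function is a stochastic, layer-wise relative of the functional of Levin and Nohel for delay equations with convex kernels [16].
- The constant $1/2$ originates in the extremal problem for compactly supported positive definite functions [17]. We need a version restricted to bounded frequencies.
- The use of subharmonicity to force exponential growth follows Herman [18].

### B. Motivation, Contribution, and Organization

The bound in [1, Theorem 1] contains a constant term at least as large as the assumed bound on the squared gradient. It therefore cannot decide whether skipping helps. To our knowledge, neither a layer-wise rate for error feedback under a deadline nor a threshold in the mean gap was known. Table I summarizes our results, which are as follows.

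- We give an age-based random schedule whose cost on convex losses with quadratic growth is governed by $L_0$, down to a noise floor. It allows mean gaps up to $(1/2-\varepsilon)M$ with a rotated, debiased quantizer. It allows $0.38M$ when the rotated quantizer's error is also fed back.
- We prove that $1/2$ is sharp among balanced schedules for the debiased quantizer. This lower bound also holds for the quantizer of [1].
- For mean gaps of order $M$, we prove that oldest-first scheduling gains at most a constant factor, however its compression ratio reacts to the channel. In the same regime, no gradient-independent schedule improves on the order $L_0/\mu$.

**TABLE I:** Cost, in full-model uploads, of reducing the loss gap by a factor $e^{\ell}$ for large $\ell$, without a noise floor. Constants depend on $\varepsilon$ and $M/\bar\tau$, where $\bar\tau$ is the mean gap. Lower bounds concern ill-conditioned losses and learning rates that avoid exponential error growth.

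| Schedule | Cost | Source |
|---|---|---|
| Generic sparsifier with error feedback | $O(\ell L/\mu)$ | [6] |
| Oldest-first | $\Omega(\ell L/\mu)$ | Theorem 3 |
| Balanced, $\bar\tau\ge(1/2+\varepsilon)M$ | $\Omega(\ell L/\mu)$ | Theorem 2 |
| Proposed, $L/L_0\le\bar\tau\le(1/2-\varepsilon)M$ | $O(\ell L_0/\mu)$ | Theorem 1 |
| Any | $\Omega(\ell L_0/\mu)$ | Theorem 3 |

Section II describes the model, and Section III states the convergence and divergence results. Section IV converts them into cost bounds. Section V gives an example, and Section VI concludes.

## II. System Model

### A. Learning Model

Device $k\in\{1,\dots,K\}$ holds $D_k$ samples and a differentiable loss $\mathcal F_k$. With $D=\sum_kD_k$, the global loss is

$$\mathcal F(w)=\sum_k\frac{D_k}{D}\mathcal F_k(w).\tag{1}$$

The vector $w$ has $I$ layers of $J_0$ parameters each, indexed by $i$. In round $t$, device $k$ computes $g_k^t=\nabla\mathcal F_k(w^t)$. Omitting the device index denotes the average with weights $D_k/D$, so $g^t=\nabla\mathcal F(w^t)$. Unmarked norms are Euclidean.

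### B. Compression Model

Each device has a residual, initially zero. For a constant learning rate $\lambda>0$, it forms

$$u_k^t=\lambda g_k^t+c_k^t.\tag{2}$$

The PS announces masks $s_i^t\in\{0,1\}$. If $s_i^t=0$, then $c_{k,i}^{t+1}=u_{k,i}^t$. If $s_i^t=1$, the device quantizes $u=u_{k,i}^t$ using

$$\mathcal C(u)=\frac{\|u\|_1}{J_0}\operatorname{sign}(u),\qquad \mathcal C_U(u)=U^\top\mathcal C(Uu).\tag{3}$$

Here $U$ is a uniformly random orthogonal matrix. It is shared by all parties and drawn independently for each layer and round. Let $\delta_0=2/\pi+(1-2/\pi)/J_0$. We consider three quantizers.

| Quantizer | Message $m_{k,i}^t$ | New residual |
|---|---|---|
| Q0: original [1] | $\mathcal C(u)$ | $u-\mathcal C(u)$ |
| Q1: rotated | $\mathcal C_U(u)$ | $u-\mathcal C_U(u)$ |
| Q2: rotated and debiased | $\mathcal C_U(u)/\delta_0$ | $0$ |

All three transmit signs with one amplitude per layer, because the PS can apply $U^\top$ after aggregation. All three feed back the skipped gradients, but Q2 does not feed back the quantization error. We set $\delta=\delta_0$ for Q1 and $\delta=1$ otherwise.

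### C. Aggregation Model

As in [1], channel inversion with amplitude factor $b_i^t>0$ gives

$$w_i^{t+1}=w_i^t-s_i^t\tilde m_i^t,\qquad \tilde m_i^t=m_i^t+\frac{z_i^t}{b_i^tD},\tag{4}$$

where the noise entries are independent $\mathcal N(0,\sigma^2)$ variables. The cost of $T$ rounds, in full-model uploads, is

$$C_T=\frac1I\sum_{t\le T}\sum_is_i^t.\tag{5}$$

Each layer has an *age* $a_i^t\in\{1,\dots,M\}$, whose initial value is set by the schedule. The age returns to $1$ after a transmission and otherwise increases by one. A layer of age $M$ must be sent.

As in [1], masks and amplitude factors may depend on the ages and the channel coefficients. We also allow coin tosses at the PS. They do not depend on the loss, the rotations, or the receiver noise. We write $\mathcal S$ for the whole realization of ages, masks, and amplitude factors.

Let $\tau$ be a random variable on $\{1,\dots,M\}$ with mean $\bar\tau$. A layer whose gaps are distributed as $\tau$ has the stationary age distribution function

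$$A(j)=\mathbb E[\min(\tau,j)]/\bar\tau.\tag{6}$$

**Definition 1.** A realization is *$(\tau,\eta)$-balanced up to round $T$* if, for all $t\le T$ and all $j$, the fraction of layers with $a_i^t\le j$ is within $\eta$ of $A(j)$.

**Definition 2.** A schedule is *oldest-first* if it cuts the sequence $1,\dots,I,1,\dots,I,\dots$ into consecutive pieces and sends one piece per round. The pieces may have any lengths from $0$ to $I$.

**Remark 1.** Suppose that the layers follow independent copies of any stationary mask process with transmit probability $1/\bar\tau$. The age probabilities are nonincreasing, so their distribution function has the form (6). The empirical distribution function of $I$ independent samples deviates by more than $\eta$ with probability at most $2e^{-2I\eta^2}$ [19]. Hence the realization is balanced up to round $T$ with probability at least $1-2Te^{-2I\eta^2}$.

## III. Convergence Analysis

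### A. Basic Assumptions

**Assumption 1** *(Smoothness).* The loss has a finite infimum $\mathcal F^*$, and for all $w$ and $v$,

$$\mathcal F(w+v)\le\mathcal F(w)+\langle\nabla\mathcal F(w),v\rangle+\tfrac L2\|v\|^2.\tag{7}$$

If $v$ is supported on one layer, (7) holds with $L_0$ in place of $L$. The constants satisfy $L_0\le L\le IL_0$.

**Assumption 2** *(Convexity).* The loss is convex and has a nonempty set $\mathcal W^*$ of minimizers.

**Assumption 3** *(Quadratic Growth).* For some $0<\mu\le L_0$ and all $w$, $\mathcal F(w)-\mathcal F^*\ge\frac\mu2\operatorname{dist}(w,\mathcal W^*)^2$.

We write $\Delta=\mathcal F(w^1)-\mathcal F^*$ and $R=\operatorname{dist}(w^1,\mathcal W^*)$.

### B. Main Results

Device heterogeneity and receiver noise enter the analysis through

$$N_i^t=\sum_k\frac{D_k}D\|u_{k,i}^t-u_i^t\|^2+\frac{J_0\sigma^2}{(b_i^tD)^2}.\tag{8}$$

**Lemma 1.** Suppose that layer $i$ is sent with Q1 or Q2. Let $c_i'$ be its new averaged residual, and let $n_i=\tilde m_i+c_i'-u_i$. Taking expectations over the rotation and the noise,

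$$\begin{aligned}&\mathbb E\tilde m_i=\delta u_i,\qquad \mathbb E\|\tilde m_i\|^2\le2\delta\|u_i\|^2+N_i,\\&\mathbb En_i=0,\qquad\quad\ \mathbb E\|n_i\|^2\le\|u_i\|^2+N_i,\\&\mathbb E\|c_i'\|^2\le(1-\delta)(\|u_i\|^2+N_i).\end{aligned}\tag{9}$$

*Proof:* See Appendix A. ∎

The proposed schedule has one parameter $\kappa\in[0,\delta)$. After fixing the amplitude factors of a round, the PS independently selects each layer of age $a$ with probability

$$r(a)=\frac1{1+\kappa(M-a)}.\tag{10}$$

Since $r(M)=1$, the deadline is met. Unlike [1], we allow empty rounds, which cost nothing.

The identity $\bar\tau=\sum_a\Pr(\tau\ge a)=\mathbb E[1/r(\tau)]$ gives the mean gap $\bar\tau=(1+\kappa M)/(1+\kappa)$. We draw the initial ages independently from (6). Then $\mathbb EC_T=T/\bar\tau$, and Remark 1 applies.

**Theorem 1.** Use (10) with Q1 or Q2 under Assumption 1, treating the channel coefficients as given. Let $\rho=\delta-\kappa$ and $\bar N=\max_{t\le T}\mathbb E\sum_is_i^tN_i^t$, and suppose that

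$$\lambda(L+4\bar\tau L_0)\le\rho/2.\tag{11}$$

Then

$$\frac1T\sum_{t\le T}\mathbb E\|g^t\|^2\le\frac{4\bar\tau\Delta}{\delta\lambda T}+\Big(\frac{2\bar\tau L_0}{\delta\lambda}+\frac{2(1-\delta)}{\lambda^2}\Big)\bar N.\tag{12}$$

If Assumption 2 also holds, then

$$\frac1T\sum_{t\le T}\mathbb E[\mathcal F(w^t)-\mathcal F^*]\le\frac{R^2}{2\lambda T}+\frac{16\bar\tau\Delta}{\delta\rho T}+\frac{17\bar N}{\rho\lambda}.\tag{13}$$

If Assumptions 2 and 3 also hold, then with $T_0=\frac2{\lambda\mu}+\frac{18\bar\tau}{\delta\rho}$,

$$\mathbb E[\mathcal F(w^{T+1})-\mathcal F^*]\le\frac{T_0}{\bar\tau}\Big(e^{-T/T_0}\Delta+\frac{17\bar N}{\rho\lambda}\Big).\tag{14}$$

*Proof:* See Appendix B. ∎

In (11), the gap multiplies only $L_0$, whereas the analysis in [6] requires $\lambda\bar\tau L=O(1)$. The power constraint enters only through $b_i^t$ in $\bar N$.

We have $\bar N=0$ for identical local losses and $\sigma=0$. For unquantized layers, (9) holds with $\delta=1$ and without the first term of (8). In that case, heterogeneity causes no floor.

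The lower bounds use rank-one quadratics. For a set $\mathcal G$ of layers, let $e_{\mathcal G}$ be the unit vector with equal positive entries on those layers and zeros elsewhere. Give every device the loss

$$\mathcal F_{\gamma,\mathcal G}(w)=\tfrac\gamma2\langle e_{\mathcal G},w\rangle^2,\qquad w^1=e_{\mathcal G}.\tag{15}$$

It satisfies Assumptions 1 and 2 whenever $0\le\gamma\le\min(L,|\mathcal G|L_0)$.

**Lemma 2.** Use any of Q0–Q2 on (15). Let $\alpha=\lambda\gamma$ and $x_t=\mathbb E[\langle e_{\mathcal G},w^t\rangle\mid\mathcal S]$. Then $\mathbb E[\mathcal F(w^t)\mid\mathcal S]\ge x_t^2\Delta$, and

$$x_t=1-\alpha\sum_{j=1}^{t-1}A_t(j)x_{t-j},\qquad A_t(j)=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\Big(1-\prod_{t'=t-j}^{t-1}(1-\delta s_i^{t'})\Big).\tag{16}$$

For Q0 and Q2, $A_t(j)$ is the fraction of layers in $\mathcal G$ with $a_i^t\le j$.

*Proof:* See Appendix C. ∎

With Q2, Theorem 1 allows every mean gap below $(M+1)/2$. The next theorem shows that balanced schedules cannot go substantially further.

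**Theorem 2.** For every $\varepsilon\in(0,1/2]$, there are $\eta,c>0$, depending only on $\varepsilon$, with the following property. Use Q0 or Q2, and suppose that

$$\bar\tau\ge(1/2+\varepsilon)M,\qquad\lambda LM\ge50\varepsilon^{-4}.$$

Then there is $\gamma\in(0,L]$, determined by $\varepsilon$, $\lambda$, $M$, and the law of $\tau$, such that the loss (15) with $\mathcal G=\{1,\dots,I\}$ satisfies

$$\max_{t\le T}\mathbb E[\mathcal F(w^t)\mid\mathcal S]\ge c\,e^{cT/M}\Delta\tag{17}$$

whenever the realization is $(\tau,\eta)$-balanced up to round $T$.

*Proof:* See Appendices D and E. ∎

A channel-driven compression ratio need not be balanced. The next theorem requires no regularity in time.

**Theorem 3.** For every $B\ge1$, there is a constant $C(B)$ with the following property. Use any of Q0–Q2 and a schedule with $\limsup_TC_T/T\le B/M$ almost surely. Suppose that either

1. the schedule is oldest-first and $\lambda LM\ge C(B)$, or
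2. $\lambda L_0M\ge C(B)$.

Then there is a fixed loss (15), satisfying Assumptions 1 and 2, for which with positive probability

$$\limsup_{T\to\infty}\frac MT\ln\mathbb E[\mathcal F(w^T)\mid\mathcal S]\ge\frac12.\tag{18}$$

*Proof:* See Appendix F. ∎

**Remark 2.** Theorems 2 and 3 hold even for $\sigma=0$. The bounded-gradient assumption of [1] does not remove the instability. With Q0 and $\sigma=0$, replace the square in (15) by a Huber function and start close to a minimizer. The error then follows (16), up to scale, until the gradient reaches its bound.

## IV. Minimization of Communication Cost

### A. Derivation of Matching Bounds

Theorems 2 and 3 rule out large learning rates. The next lemma gives the cost of small ones.

**Lemma 3.** Use any schedule and any of Q0–Q2, and suppose that $\lambda\mu M\le1/12$. Give every device the loss $\frac\mu2\sum_i\langle e_{\{i\}},w\rangle^2$, which satisfies Assumptions 1–3, and let $w^1=\sum_ie_{\{i\}}$. Then

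$$\mathbb E\mathcal F(w^{T+1})\ge\Delta\exp(-10\lambda\mu M\,\mathbb EC_T).\tag{19}$$

*Proof:* See Appendix C. ∎

**Corollary 1.** Let $\ell>0$.

1. Suppose that Assumptions 1–3 hold and $L/L_0\le\bar\tau\le(1/2-\varepsilon)M$. Then (10) with Q2 reaches an expected loss gap of $e^{-\ell}\Delta$, plus the floor in (14), at expected cost
$$O\Big(\frac{L_0}{\varepsilon\mu}\Big(\ell+\ln\frac{L_0}{\varepsilon\mu}\Big)\Big).$$
The same bound, with $\varepsilon=0.01$, holds for Q1 if $L/L_0\le\bar\tau\le0.38M$.
2. Let $(L',C)$ be $(L,50\varepsilon^{-4})$ in the setting of Theorem 2. Let it be $(L,C(B))$ or $(L_0,C(B))$ in the two cases of Theorem 3. Suppose that $L'\ge12C\mu$. Then every learning rate either causes the exponential growth stated in that theorem, or needs expected cost at least $\ell L'/(10C\mu)$ to reach $e^{-\ell}\Delta$ on the loss of Lemma 3.

*Proof:* For part 1, take $\kappa=(\bar\tau-1)/(M-\bar\tau)$, so that $\rho\ge2\varepsilon$. Equality in (11) gives $T_0/\bar\tau=O(L_0/(\varepsilon\mu))$. Apply (14) with $T=\lceil T_0(\ell+\ln(T_0/\bar\tau))\rceil$.

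For part 2, the theorem applies if $\lambda L'M\ge C$. Otherwise $\lambda\mu M<C\mu/L'\le1/12$, and (19) applies. ∎

### B. Application to the SOBAA Scheduler

**Proposition 1.** With a common deadline, [1, Algorithm 1] is oldest-first, provided that ties in [1, (53)] go to the next layer in cyclic order, which is an oldest one.

*Proof:* In this proof, we use the notation of [1]. Its problem P4 is solved by the largest feasible $b_i^t$. Substituting that value and [1, (34)] into [1, (51), (52)] gives

$$\frac{\mathcal R^1_{2,i}(1)}{\mathcal R^1_{2,i}(0)}=1-\delta+\frac{(1-\theta)\delta(2-\delta)\sigma^2}{\theta PD^2}\max_k\frac{D_k^2}{(h_k^t)^2}.$$

This ratio does not depend on $i$. Each round therefore sends all layers, or the layers at their deadline, or one layer chosen by the tie rule. Each choice is an initial segment of the current cyclic order. ∎

Hence, when the mean gap is of order $M$, tuning this scheduler's weight factor or learning rate cannot improve the worst-case order $L/\mu$.

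## V. Worked Example

Let $I=M$ and $L=IL_0$. On an ill-conditioned loss, the progress per upload is proportional to $\lambda L\bar\tau$.

- Sending all layers in every round requires $\lambda L\bar\tau<2$, even without quantization.
- Round robin with staggered initial ages is exactly balanced, with $\tau\equiv M$. In Appendix E, we then have $\omega^*=\pi$, and $\beta$ can be taken arbitrarily close to $2M^2\sin^2(\pi/2M)<\pi^2/2$. Thus, with Q0 or Q2, round robin diverges on some quadratic once $\lambda L\bar\tau\ge\pi^2/2$.
- Rule (10) with Q2 and $\kappa=1/2$ has $\bar\tau=(M+2)/3$. Equality in (11) gives $\lambda L\bar\tau\ge M/28$.

The last schedule sends about three times as many layers per round as round robin. Its total cost above the noise floor is nevertheless smaller by a factor of order $I$. This gain requires many layers, so it does not contradict the experiments in [1], where $I\le5$.

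## VI. Conclusion

On convex losses with quadratic growth, layer-wise sparsification with error feedback can reduce the cost above the noise floor from order $L/\mu$ to order $L_0/\mu$. For balanced schedules with the debiased one-bit quantizer, this reduction disappears when the mean gap passes half the deadline. Oldest-first schedules with mean gap of order $M$ do not achieve it.

We have not proved the upper bound for the unrotated quantizer Q0, nor located the exact threshold for Q1. It also remains open whether a schedule that is neither balanced nor oldest-first can pass the threshold.

## Appendix

### A. Proof of Lemma 1

The vector $\mathbb E\mathcal C_U(u)$ is fixed by every orthogonal map that fixes $u$, so it is a multiple of $u$. Moreover,

$$\langle\mathcal C_U(u),u\rangle=\|\mathcal C_U(u)\|^2=\|Uu\|_1^2/J_0.$$

A standard Gaussian vector $Z$ has independent length and direction. The mean of the last expression is therefore $\|u\|^2\mathbb E\|Z\|_1^2/J_0^2=\delta_0\|u\|^2$. Hence $\mathcal C_U(u)$ has mean $\delta_0u$ and total variance $\delta_0(1-\delta_0)\|u\|^2$.

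Let $q=\sum_k\frac{D_k}D\mathcal C_U(u_{k,i})-\delta_0u_i$. Then $\mathbb Eq=0$, and Jensen's inequality gives

$$\mathbb E\|q\|^2\le\delta_0(1-\delta_0)\Big(\|u_i\|^2+\sum_k\frac{D_k}D\|u_{k,i}-u_i\|^2\Big).$$

For Q1, $m_i=\delta_0u_i+q$ and $c_i'=(1-\delta_0)u_i-q$. For Q2, $m_i=u_i+q/\delta_0$ and $c_i'=0$, with $(1-\delta_0)/\delta_0<1$. Adding the independent receiver noise gives (9). ∎

### B. Proof of Theorem 1

Condition on the history before the coins of round $t$. We omit $t$ and mark round $t+1$ by a superscript $+$. Write $r_i=r(a_i)$, $\|v\|_r^2=\sum_ir_i\|v_i\|^2$, $N=\sum_ir_iN_i$, and $f=\mathcal F(w)-\mathcal F^*$.

Since $\bar\tau\le1+\kappa(M-1)\le2\bar\tau$, we have

$$r_i\ge r(1),\qquad\frac1{2\bar\tau}\le r(1)\le\frac1{\bar\tau}.\tag{20}$$

For $a<M$, the identity $1/r(a+1)=1/r(a)-\kappa$ gives

$$(1-r(a))r(a+1)=r(a)-(1-\kappa)r(a)r(a+1)\le r(a)-(1-\kappa)r(a)^2.\tag{21}$$

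The outer inequality also holds at $a=M$, with the left side read as zero.

*Step 1: energy.* A skipped layer keeps $u_i$ and grows older, while a transmitted layer keeps $c_i'$ and returns to age $1$. By (9), (20), and (21),

$$\mathbb E\|c^+\|_{r^+}^2\le\|u\|_r^2-\rho\sum_ir_i^2\|u_i\|^2+\frac{1-\delta}{\bar\tau}N.\tag{22}$$

The layer updates $s_i\tilde m_i$ are independent, with means $\delta r_iu_i$. Apply (7) to the mean update. Then add the centered updates one layer at a time, using $L_0$. Their linear terms have mean zero by independence, so

$$\mathbb Ef^+\le f-\delta\sum_ir_i\langle g_i,u_i\rangle+\frac{\delta^2L}2\sum_ir_i^2\|u_i\|^2+\delta L_0\|u\|_r^2+\frac{L_0}2N.\tag{23}$$

By (2), $2\lambda\langle g_i,u_i\rangle=\|u_i\|^2-\|c_i\|^2+\lambda^2\|g_i\|^2$. Define the energy

$$H=f+\frac\delta{2\lambda}\|c\|_r^2.$$

Add $\delta/(2\lambda)$ times (22) to (23). By (11) and (20), the resulting coefficient of $\|u_i\|^2$ is

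$$-\frac{\delta r_i^2}{2\lambda}\Big(\rho-\delta\lambda L-\frac{2\lambda L_0}{r_i}\Big)\le-\frac{\delta\rho r_i}{8\lambda\bar\tau}.$$

Therefore,

$$\mathbb EH^+\le H-\frac{\delta\lambda}2\|g\|_r^2-\frac{\delta\rho}{8\lambda\bar\tau}\|u\|_r^2+\Big(\frac{L_0}2+\frac{\delta(1-\delta)}{2\lambda\bar\tau}\Big)N.\tag{24}$$

We have $H^1=\Delta$, $H\ge0$, and $\|g\|_r^2\ge\|g\|^2/(2\bar\tau)$. Summing (24) proves (12).

*Step 2: distance.* Let $\hat w=w-c$. Then $\hat w_i^+=\hat w_i-\lambda g_i-s_in_i$. Let $w^*$ be the projection of $\hat w$ onto $\mathcal W^*$. Expanding the square and using (9),

$$\mathbb E\|\hat w^+-w^*\|^2\le\|\hat w-w^*\|^2-2\lambda\langle g,w-w^*\rangle+\|u\|^2-\|c\|^2+\|u\|_r^2+N.$$

The skipped layers alone give $\mathbb E\|c^+\|^2\ge\|u\|^2-\|u\|_r^2$. Convexity gives $\langle g,w-w^*\rangle\ge f$. Thus $\Psi=\frac12\operatorname{dist}(\hat w,\mathcal W^*)^2-\frac12\|c\|^2$ satisfies

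$$\mathbb E\Psi^+\le\Psi-\lambda f+\|u\|_r^2+N/2.\tag{25}$$

*Step 3: combination.* Let $\Lambda=16\lambda\bar\tau/(\delta\rho)$ and

$$\Phi=\Psi+\Lambda H=\Psi+\Lambda f+\frac{8\bar\tau}\rho\|c\|_r^2.$$

Since $\|c\|^2\le2\bar\tau\|c\|_r^2$, we have $\Phi\ge\Lambda f\ge0$.

By (11), the coefficient of $N$ in (24) is at most $\delta/(\lambda\bar\tau)$. Also, $\|c\|_r^2\le2\|u\|_r^2+2\lambda^2\|g\|_r^2$. Hence (24) and (25) give

$$\mathbb E\Phi^+\le\Phi-\lambda f-\tfrac12\|c\|_r^2+\frac{17}\rho N.\tag{26}$$

Summing, with $\Phi^1=R^2/2+\Lambda\Delta$, proves (13).

Under Assumption 3,

$$\Psi\le\operatorname{dist}(w,\mathcal W^*)^2+\tfrac12\|c\|^2\le2f/\mu+\bar\tau\|c\|_r^2.$$

It follows that $\Phi\le T_0(\lambda f+\frac12\|c\|_r^2)$, and in particular $\Phi^1\le\lambda T_0\Delta$. By (26), $\mathbb E\Phi^+\le(1-1/T_0)\Phi+17N/\rho$. Iterating and dividing by $\Lambda\ge\lambda\bar\tau$ proves (14). ∎

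### C. Proofs of Lemmas 2 and 3

On these losses, every layer of the gradient is a multiple of the all-ones vector. By induction, Q0 sends each selected layer exactly and leaves no residual.

Together with Lemma 1, this shows the following for all three quantizers. Given $\mathcal S$, a transmission applies in expectation a fraction $\delta$ of the stored vector and retains the rest. The $i$th summand of $A_t(j)$ is therefore the fraction of $\lambda\mathbb E[g_i^{t-j}\mid\mathcal S]$ applied before round $t$.

The gradient is linear in $w$, so this vector has inner product $\alpha x_{t-j}/|\mathcal G|$ with layer $i$ of $e_{\mathcal G}$. This proves (16). The loss bound is Jensen's inequality, and Lemma 2 follows.

In Lemma 3, the layers decouple. Fix a layer $i$. Let $x^{(n)}$ be the conditional mean of $\langle e_{\{i\}},w\rangle$ after its $n$th transmission, and let $v^{(n)}$ be that of $\langle e_{\{i\}},u\rangle$ at this transmission. Then $x^{(0)}=1$, $v^{(0)}=0$, and for gaps $\tau_n\le M$,

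$$v^{(n)}=(1-\delta)v^{(n-1)}+\lambda\mu\tau_nx^{(n-1)},\qquad x^{(n)}=x^{(n-1)}-\delta v^{(n)}.$$

Put $\theta=\lambda\mu M\le1/12$. We claim that $0\le v^{(n)}\le4\theta x^{(n-1)}$, which is clear for $n=1$. If the claim holds for $n$, then $x^{(n)}\ge(1-4\theta)x^{(n-1)}\ge\frac23x^{(n-1)}$. Since $1-\delta\le1/2$, we obtain $0\le v^{(n+1)}\le3\theta x^{(n)}+\theta x^{(n)}$, which completes the induction.

Thus $(x^{(n)})^2\ge(1-4\theta)^{2n}\ge e^{-10\theta n}$. Jensen's inequality over the layers and over $\mathcal S$ gives (19). ∎

### D. Proof of Theorem 2

For a sequence $(v_t)_{t\ge1}$, define $\hat v(\zeta)=\frac1M\sum_tv_te^{-\zeta t/M}$. Put $X=\tau/M$ and $h=1/M$. The identity $\sum_j\min(\tau,j)q^j=q(1-q^\tau)/(1-q)^2$ and (6) give

$$\hat A(\zeta)=\frac{1-\mathbb Ee^{-\zeta X}}{\mathbb E[X]\,\big(\frac2h\sinh\frac{h\zeta}2\big)^2}.\tag{27}$$

**Lemma 4.** There is $c_0\in(0,1)$, depending only on $\varepsilon$, with the following property. If $\mathbb EX\ge1/2+\varepsilon$, then there are $\beta\in(0,50\varepsilon^{-4}]$, $\xi\ge c_0$, and $\zeta_0\in\mathbb C$ such that $\chi=1+\beta\hat A$ satisfies

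$$\chi(\zeta_0)=0,\quad\operatorname{Re}\zeta_0\ge\xi+c_0,\quad|\zeta_0|\le1/c_0,\quad\inf_{\operatorname{Re}\zeta=\xi}|\chi(\zeta)|\ge c_0.$$

*Proof:* See Appendix E. ∎

Choose $\gamma=\beta/(\lambda M)\le L$, so that $\alpha=\beta/M$. Set $\eta=\varepsilon^4c_0^2e^{-1/c_0}/200$, which ensures that $\beta\eta\le c_0^2e^{-1/c_0}/4$.

Keep $x_t$ from Lemma 2 for $1\le t\le T$, and set it to zero elsewhere. Let $\bar x=\max_t|x_t|\ge1$. By (16), for all $t\ge1$,

$$x_t+\alpha\sum_{j\ge1}A(j)x_{t-j}=1+d_t+v_t,\tag{28}$$

where the two error sequences are defined as follows.

- For $t\le T$, $v_t=0$ and $d_t=\alpha\sum_{j<\min(M,t)}(A(j)-A_t(j))x_{t-j}$.
- For $t>T$, $d_t=0$, and (28) defines $v_t$. Thus $|v_t|\le(1+\alpha T)\bar x$.

Use the norm $\|v\|_*^2=\frac1M\sum_t|v_t|^2e^{-2\xi t/M}$, in which a delay is a contraction. Balance gives $\|d\|_*\le\beta\eta\|x\|_*$. Geometric sums give

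$$\|1\|_*\le c_0^{-1/2},\qquad\|v\|_*\le c_0^{-1/2}(1+\alpha T)\bar x\,e^{-c_0T/M}.\tag{29}$$

Transforming (28) yields $\chi\hat x=\hat1+\hat d+\hat v$ for $\operatorname{Re}\zeta>0$. Parseval's identity on the line $\operatorname{Re}\zeta=\xi$ gives $c_0\|x\|_*\le\|1+d+v\|_*$. Since $\beta\eta\le c_0/2$,

$$\|x\|_*\le\frac2{c_0}\big(c_0^{-1/2}+\|v\|_*\big).\tag{30}$$

At $\zeta_0$, we have $\hat1+\hat d+\hat v=0$. Moreover,

$$|\hat1(\zeta_0)|=\frac1{M|e^{\zeta_0/M}-1|}\ge e^{-1/c_0}.$$

By the Cauchy–Schwarz inequality, $|\hat v(\zeta_0)|\le c_0^{-1/2}\|v\|_*$, and likewise for $d$. Using (30),

$$\sqrt{c_0}\,e^{-1/c_0}\le\beta\eta\|x\|_*+\|v\|_*\le\tfrac12\sqrt{c_0}\,e^{-1/c_0}+2\|v\|_*.$$

Together with (29), this gives

$$\bar x\ge\frac{c_0e^{-1/c_0}}4\cdot\frac{e^{c_0T/M}}{1+50\varepsilon^{-4}T/M}.$$

Lemma 2 now yields (17) for a sufficiently small $c=c(\varepsilon)$. ∎

### E. Proof of Lemma 4

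We also allow $h=0$. In that case, $X$ may have any law on $[0,1]$, and $\frac2h\sinh\frac{h\zeta}2$ means $\zeta$. For $h=1/M$, the law is supported on $[0,1]\cap h\mathbb Z$. The set of such pairs $(h,\text{law of }X)$ with $\mathbb EX\ge1/2+\varepsilon$ is compact under weak convergence.

Fix one pair. Put $S(\omega)=\mathbb E\sin\omega X$ and $\Omega=5/\varepsilon^2$.

*Step 1: $S$ is negative somewhere below $\Omega$.* The Fejér kernel $\sin^2(\pi ny)/(n\sin^2\pi y)$ is nonnegative and has integral $1/2$ over $[0,1/2]$. On $[1/2,1)$, it is at most $1/(4n(1-y)^2)$. Integrating its cosine expansion gives, for $0\le y<1$,

$$\sum_{l=1}^{n-1}\Big(1-\frac ln\Big)\frac{\sin2\pi ly}{\pi l}\le\frac12-y+\frac1{4n(1-y)}.$$

Set $y=X/(1+\varepsilon)$ and take expectations. The right side is then at most

$$-\frac\varepsilon{2(1+\varepsilon)}+\frac{1+\varepsilon}{4n\varepsilon},$$

which is negative for $n=\lfloor(1+\varepsilon)^2/(2\varepsilon^2)\rfloor+1$. Hence $S(2\pi l/(1+\varepsilon))<0$ for some $l<n$. This frequency is at most $\pi(1+\varepsilon)/\varepsilon^2<\Omega$.

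*Step 2: an unstable root.* Let $\omega^*=\inf\{\omega>0:S(\omega)<0\}$. The function $S$ is analytic, and $S'(0)>0$. Thus $0<\omega^*<\Omega$, and $S$ changes from positive to negative at $\omega^*$. In particular, $S'(\omega^*)\le0$.

If $h>0$, then $S$ is odd about $\pi/h$, so $\omega^*\le\pi/h$. Formula (27) is therefore analytic near $\mathrm i\omega^*$, where

$$\hat A(\mathrm i\omega)=-\frac{1-\mathbb E\cos\omega X+\mathrm iS(\omega)}{\mathbb E[X]\,\big(\frac2h\sin\frac{h\omega}2\big)^2}.$$

Since $0\le X\le1$,

$$1-\mathbb E\cos\omega^*X\ge\mathbb E[X(1-\cos\omega^*X)]=\mathbb EX-S'(\omega^*)\ge\mathbb EX.$$

So $\hat A(\mathrm i\omega^*)$ is real and at most $-\Omega^{-2}$.

Take a small square centered at $\mathrm i\omega^*$ on which $\operatorname{Re}\hat A\le-1/(2\Omega^2)$. The function $\operatorname{Im}\hat A$ has opposite signs at two points of the imaginary axis inside this square. These signs persist after a small shift to the right. By the intermediate value theorem, $\hat A(\zeta_0)$ is real at some $\zeta_0$ in the square with $\operatorname{Re}\zeta_0>0$. Put $\beta=-1/\hat A(\zeta_0)$, so that $0<\beta\le2\Omega^2=50\varepsilon^{-4}$.

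*Step 3: uniform constants.* The function $\chi$ is positive on the positive real axis, so it has countably many zeros. Choose $\xi\in(0,\operatorname{Re}\zeta_0)$ such that none lies on $\operatorname{Re}\zeta=\xi$.

For every pair in the compact set, $\operatorname{Re}\zeta>0$ and $|\operatorname{Im}\zeta|\le\pi/h$ imply

$$\Big|\frac2h\sinh\frac{h\zeta}2\Big|\ge\frac2\pi|\operatorname{Im}\zeta|,\qquad|\hat A(\zeta)|\le\frac{\pi^2}{|\operatorname{Im}\zeta|^2}.$$

In this strip, $|\chi|\ge1/2$ whenever $|\operatorname{Im}\zeta|\ge2\pi\Omega$. For $h>0$, $\chi$ has period $2\pi\mathrm i/h$. A positive lower bound on the whole line thus follows from one on the segment $|\operatorname{Im}\zeta|\le2\pi\Omega$.

The function (27) depends continuously on the pair, uniformly on compact subsets of $\operatorname{Re}\zeta>0$. By Rouché's theorem, a zero near $\zeta_0$ persists throughout a neighborhood of the pair. The lower bound on the segment also persists, with the same $\beta$ and $\xi$. A finite subcover gives one $c_0$ for all pairs. ∎

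### F. Proof of Theorem 3

Choose an integer $G$, and then a number $Z>2$, both depending only on $B$, such that

$$3B\sqrt{Z/G}+2B\ln(1+\sqrt{GZ})\le\sqrt Z/8.\tag{31}$$

Set $C(B)=2GZ$.

*Step 1: choice of layers.* In case 1 with $I\ge G$, split the layers into $G$ groups of consecutive indices, each of size at least $I/(2G)$. In all other cases, let each layer be a group. For every group, (15) satisfies Assumption 1 for all $\alpha\in[0,Z/M]$.

The $n$th *pass* of a group consists of the $n$th transmissions of its layers. Its *span* is its last round minus its first, counting only rounds before $T$.

In an oldest-first schedule, all passes occur in sequence, so their spans sum to at most $T$. Each group begins at most $C_T+1$ passes. With single-layer groups, all spans are zero, and some group has at most $C_T$ passes.

Hence, almost surely, for every large $T$ some group has total span at most $T/G$ and at most $2BT/M-2$ passes. Fix this group, and view $x_t$ in (16) as a polynomial in a complex variable $\alpha$. The polynomial $y_t(\alpha)=x_t(-\alpha)$ has nonnegative coefficients, so $|x_t(\alpha)|\le y_t(|\alpha|)$.

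*Step 2: a lower bound on the negative axis.* The deadline gives $A_t(j)\ge\delta\ge1/2$ for $j\ge M$. At $\alpha=2/M$, we therefore have $y_t\ge1+\frac1M\sum_{t'\le t-M}y_{t'}$. Induction, comparing the sum with an integral and using $2e^{-1/2}>1$, yields

$$y_T(2/M)\ge e^{(T-M)/(2M)}.\tag{32}$$

*Step 3: an upper bound on the disk.* Take $\alpha=Z/M$. Let $p_t$ be the fraction of the group sent in round $t$, and let $Y_t=\sum_{t'\le t}y_{t'}$. By (16),

$$y_t\le y_{t+1}\le y_t+\alpha p_tY_t.$$

Put $\nu=\sqrt{GZ}/M$ and $V_t=y_t+\nu Y_t$. List the rounds $1$ and $T$ together with all intermediate rounds in which $p_t>0$. For consecutive entries $t<t'$, the sequence $y$ is constant on $t+1,\dots,t'$. Thus

$$V_{t'}\le\big(1+\nu(t'-t)\big)\big(1+\alpha p_t/\nu\big)V_t.$$

Within a pass, bound the first factor by $e^{\nu(t'-t)}$. Between passes and at the two ends, bound it by $1+\nu M$. We also have $V_1\le1+\nu M$, and $\sum_{t<T}p_t$ is at most the number of passes. By Step 1 and (31),

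$$\ln y_T(Z/M)\le\frac{\nu T}G+\frac{2BT}M\Big(\frac\alpha\nu+\ln(1+\nu M)\Big)\le\frac{\sqrt Z}8\cdot\frac TM.\tag{33}$$

*Step 4: growth on the positive axis.* Consider the disk $|\alpha|<Z/M$ slit along $[0,Z/M]$, with harmonic measure taken from the point $-2/M$. The square root maps this domain to a half-disk. This shows that the circle has measure

$$\frac4\pi\arctan\sqrt{2/Z}\le\frac2{\sqrt Z}.$$

Let $\varpi$ be the remaining measure on the slit. It has mass at most one and depends on neither $T$ nor the schedule.

The function $\ln|x_T|$ is subharmonic, so its value at $-2/M$ is at most its boundary average. By (32) and (33),

$$\int\frac MT\ln|x_T(\alpha)|\,d\varpi(\alpha)\ge\frac14-\frac M{2T}.$$

Some group is chosen for infinitely many $T$. Along these $T$, the integrand is at most $\sqrt Z/8$. The reverse Fatou lemma shows that, for this group, $\limsup_T\frac MT\ln|x_T(\alpha)|\ge1/4$ on a set of positive $\varpi$-measure.

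This holds for almost every realization, and there are finitely many groups. By Fubini's theorem, one fixed group and one fixed $\alpha$ have this property with positive probability. Lemma 2 then gives (18). ∎
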